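# Penalized Empirical Likelihood for the Cox Model When Few Subjects Share the Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias-corrected empirical likelihood for the Cox model treats the subjects' score residuals as independent, although each failure changes the residual of everyone at risk. Existing theory makes this dependence negligible by spreading the risk over many subjects. In this paper, its effect is determined for arbitrary risk sets. We assume a correct model of fixed dimension, at most one failure per subject, convergence of the normalized information, and a Lyapunov-type condition. The empirical likelihood ratio statistic then lies asymptotically between Cox's score statistic and twice that statistic. Suppose also that the normalized second moment of the residuals has a nonrandom limit. Then Wilks' theorem holds if and only if an explicit matrix vanishes, and root-$n$ consistent local maximizers under SCAD-type penalties retain at least $8/9$ of the oracle efficiency. Both constants are attained. A quadratic term in the Lagrange multiplier removes both defects. Wilks' theorem fails even for independent subjects with Gaussian covariates when the standard deviation of the linear predictor is proportional to $n$, and the limit law in that case is found explicitly.

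**Keywords:** Bias-corrected empirical likelihood; Kantorovich inequality; matched sets; oracle property; Poisson–Dirichlet distribution; score residuals; Wilks' theorem

## 1 Introduction

Empirical likelihood (Owen 2001) was applied to the proportional hazards model of Cox (1972) by Qin and Jing (2001), whose estimating functions involve the baseline hazard. Sun *et al.* (2009), Zhao and Jinnah (2012) and Zheng and Yu (2013) substituted an estimator for it and showed that the chi-square limit survives. The resulting estimating functions are the score residuals of Lin and Wei (1989). Wang, Wu and Zhao (2019) added a penalty to this bias-corrected empirical likelihood and obtained the oracle property that Fan and Li (2002) had established for the partial likelihood.

Wang, Wu and Zhao work under the conditions of Andersen and Gill (1982), which force every subject's share of the risk to tend to zero. The residuals can then be replaced by independent variables. Later work on plug-in and high-dimensional empirical likelihood also rests on independent contributions; see Bravo *et al.* (2020), Tang *et al.* (2020) and Shen and Xu (2026). The partial likelihood needs no such reduction. It remains valid for matched pairs, for fine strata, and for cohorts in which a strong predictor concentrates the risk on a few subjects. The simulations of Wang, Wu and Zhao come close to the last situation: with 100 subjects, the standard deviation of the log relative risk is as large as 6.3.

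This paper asks how much the method can lose when the residuals cannot be replaced by independent variables. Two constants, free of the design and the dimension, give the answer. Under the regularity conditions of Section 2.2, the likelihood ratio statistic is inflated by at most $2$, and the variance of the penalized estimator by at most $9/8$. The second loss arises because the penalized estimator keeps the score equations of the covariates that it discards, and weights them incorrectly. We also give necessary and sufficient conditions for each loss to vanish.

Several ingredients are known. Hjort *et al.* (2009) showed that plug-in empirical likelihood generally has a weighted chi-square limit; our task is to identify and bound the weights. Fay and Graubard (2001) corrected the small-sample bias of sandwich variances, including those of the Cox model. Stock and Watson (2008) found a related inconsistency in linear panels with fixed effects. The matrix inequality in Proposition 2.1 is a form of Böhning's (1992) bound on multinomial covariances, and the step from $2$ to $9/8$ is the Kantorovich bound for misweighted least squares (Tukey 1948). To our knowledge, the bounds for general risk sets and the limit law of Section 3.2 are new.

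Section 2.1 defines the criterion, Section 2.2 gives its asymptotic properties, and Section 2.3 corrects it. Section 3 shows that the bounds are sharp and treats Gaussian covariates. Section 4 contains a discussion, and the proofs are in the Appendix.

## 2 Methodology

There are $n$ subjects and a fixed number $p$ of covariates. The design and the true parameter $\beta_0$ may change with $n$. For the $k$th observed failure, let $\mathcal R_k$ be the risk set, $x_{ik}$ the covariate vector of subject $i$, and $J_k$ the subject who fails. Put $\Delta_{ik}=\mathbb I(J_k=i)$ and

$$
\pi_{ik}(\beta)=\frac{\mathbb I(i\in\mathcal R_k)\exp(x_{ik}^\tau\beta)}{\sum_{j\in\mathcal R_k}\exp(x_{jk}^\tau\beta)},\qquad z_{ik}(\beta)=x_{ik}-\sum_j\pi_{jk}(\beta)x_{jk}.
$$

After the last failure the risk sets are empty and all summands are zero.

Throughout, a subject who has failed belongs to no later risk set. We also assume a filtration $(\mathcal F_k)$ such that $\mathcal R_k$ and the $x_{ik}$ are $\mathcal F_{k-1}$-measurable, $J_k$ is $\mathcal F_k$-measurable, and

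$$
P(J_k=i\mid\mathcal F_{k-1})=\pi_{ik}(\beta_0).\tag{2.1}
$$

This is the property on which the partial likelihood is built. It holds in the Cox model with predictable covariates and independent censoring, where $\mathcal F_{k-1}$ contains the time of the $k$th failure and the history before it. It also holds with delayed entry, stratification and simple nested case-control sampling (Borgan *et al.* 1995).

With $a^{\otimes2}=aa^\tau$, the score and the information are

$$
U(\beta)=\sum_{k,i}\Delta_{ik}z_{ik}(\beta),\qquad I_n(\beta)=\sum_k\omega_k(\beta),\qquad \omega_k(\beta)=\sum_i\pi_{ik}(\beta)z_{ik}(\beta)^{\otimes2}.
$$

An omitted argument means $\beta=\beta_0$, and $\preceq$ is the positive semidefinite order.

### 2.1 Penalized empirical likelihood and the variance deficit

The score residuals are

$$
W_{ni}(\beta)=\sum_kz_{ik}(\beta)\{\Delta_{ik}-\pi_{ik}(\beta)\},
$$

and they sum to $U(\beta)$. In the unstratified model this is equation (2.8) of Wang, Wu and Zhao (2019). Their criteria are

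$$
l_e(\beta)=-\sup_\lambda\sum_{i=1}^n\log\{1+\lambda^\tau W_{ni}(\beta)\},\qquad l_p(\beta)=l_e(\beta)-n\sum_{j=1}^pp_\gamma(|\beta_j|),
$$

where the supremum is over those $\lambda$ that make every argument positive. We define the *variance deficit*

$$
D_n(\beta)=\sum_kd_k(\beta),\qquad d_k(\beta)=\sum_i\pi_{ik}(\beta)^2z_{ik}(\beta)^{\otimes2},\tag{2.2}
$$

and write $B_n=I_n-D_n$.

**Proposition 2.1.** *For every data set and every $\beta$, $0\preceq D_n(\beta)\preceq I_n(\beta)/2$. If $E\operatorname{tr}I_n<\infty$, then*

$$
E\sum_iW_{ni}^{\otimes2}=\operatorname{Var}U-ED_n\succeq\tfrac12\operatorname{Var}U.
$$

If $m$ subjects are at equal risk, then $d_k=\omega_k/m$. One might expect a worse deficit when a single subject carries nearly all the risk. The proposition shows that a balanced pair is the worst case.

### 2.2 Asymptotic properties

We use the following conditions, in which $I$ and $D$ are nonrandom.

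- **(C1)** $n^{-1}I_n\xrightarrow{P}I$, and $I$ is positive definite.
- **(C2)** For every $R>0$, $\;n^{-3/2}\sum_{k,i}\pi_{ik}\|z_{ik}\|^3\exp(R\|z_{ik}\|/\sqrt n)\xrightarrow{P}0$.
- **(C3)** $n^{-1}D_n\xrightarrow{P}D$. We then write $B=I-D$.

No condition restricts the size of a risk set or of a weight $\pi_{ik}$. Given (C1), condition (C2) holds whenever $\max\|z_{ik}\|=o_p(\sqrt n)$. The values $l_e(\beta_0)$ are unchanged by nonsingular linear transformations of the covariates, so in Theorem 2.1 it suffices to verify the conditions after such a transformation, which may depend on $n$.

The setting of Andersen and Gill (1982) is a special case with $D=0$. Condition (C1) is part of their theory. Their stability condition at $\beta_0$ and $(1+\epsilon)\beta_0$ gives $\max\pi_{ik}=o_p(1)$, and $D_n\preceq(\max\pi_{ik})I_n$. Their Lindeberg condition gives $\|x_{ik}\|=o_p(\sqrt n)$ uniformly over the terms with $x_{ik}^\tau\beta_0>-\delta\|x_{ik}\|$, for some $\delta>0$. The other terms have $\pi_{ik}\le O_p(n^{-1})e^{-\delta\|x_{ik}\|}$. Since the risk-set means are uniformly $O_p(1)$, (C2) follows.

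**Theorem 2.1.** *Assume (C1) and (C2), and let $Q_n=U^\tau I_n^{-1}U$ be Cox's score statistic. Then $Q_n\xrightarrow{d}\chi^2_p$ and*

$$
Q_n+o_p(1)\le-2l_e(\beta_0)\le2Q_n+o_p(1).\tag{2.3}
$$

*If (C3) also holds, then*

$$
-2l_e(\beta_0)\xrightarrow{d}\sum_{j=1}^pc_j\chi^2_{1,j},
$$

*where the $\chi^2_{1,j}$ are independent $\chi^2_1$ variables and the $c_j\in[1,2]$ are the eigenvalues of $B^{-1}I$. The limit is $\chi^2_p$ if and only if $D=0$.*

For $p=1$, the nominal 95% region therefore has asymptotic coverage between 83.4% and 95%.

For the penalty, we assume that $p_\gamma$ is continuous and that, for some $a>1$, it has derivative at least $\gamma/a$ on $(0,\gamma/a]$ and is constant on $[a\gamma,\infty)$. This includes SCAD (Fan and Li 2001) and the hard-thresholding penalty. Let $S=\{j:\beta_{0j}\ne0\}$ be fixed and nonempty, and suppose that

$$
\sqrt n\,\gamma_n\to\infty,\qquad\min_{j\in S}|\beta_{0j}|/\gamma_n\to\infty.\tag{2.4}
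$$

The oracle estimator $\hat\beta^{\,o}$ maximizes the partial likelihood subject to $\beta_{S^c}=0$. Its asymptotic covariance on $S$ is $I_{SS}^{-1}$.

**Theorem 2.2.** *Assume (C1)–(C3) and (2.4), with a penalty as above. With probability tending to one, $l_p$ has a local maximizer $\hat\beta=\beta_0+O_p(n^{-1/2})$. Every such sequence satisfies the following.*

- *(Sparsity) $\hat\beta_{S^c}=0$ with probability tending to one.*

- *(Asymptotic normality) $\sqrt n(\hat\beta_S-\beta_{0S})\xrightarrow{d}N(0,V)$, where*
$$
V=G^{-1}(IB^{-1}IB^{-1}I)_{SS}\,G^{-1},\qquad G=(IB^{-1}I)_{SS}.
$$

- *(Efficiency) One has*
$$
I_{SS}^{-1}\preceq V\preceq\tfrac98I_{SS}^{-1},\tag{2.5}
$$
*and $V=I_{SS}^{-1}$ if and only if $(I^{-1}D)_{S^cS}=0$.*

- *(Profile ratio) Let $L$ be a fixed $m\times|S|$ matrix of rank $m$. Let $\tilde\beta$ be a root-$n$ consistent local maximizer subject to $L\beta_S=L\beta_{0S}$. Then $2\{l_p(\hat\beta)-l_p(\tilde\beta)\}$ converges in distribution to a weighted sum of $m$ independent $\chi^2_1$ variables, with all weights in $[1,2]$.*

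### 2.3 A corrected criterion

The deficit (2.2) can be computed from the data, so it can be restored in the dual problem. Define

$$
l_e^*(\beta)=-\sup_\lambda\Big[\sum_i\log\{1+\lambda^\tau W_{ni}(\beta)\}-\tfrac12\lambda^\tau D_n(\beta)\lambda\Big],\tag{2.6}
$$

and let $l_p^*$ be its penalized version. The matrices $D_n(\beta)$ and $I_n(\beta)$ have the same null space. Hence $l_e^*(\beta)$ is finite whenever the information is nonsingular. A quadratic term was used for this purpose by Bartolucci (2007); here its matrix is dictated by Proposition 2.1.

**Theorem 2.3.** *Under (C1) and (C2), $-2l_e^*(\beta_0)\xrightarrow{d}\chi^2_p$. Assume also (2.4), with a penalty as above. Then $l_p^*$ has root-$n$ consistent local maximizers with probability tending to one. Every such sequence is sparse and equals $\hat\beta^{\,o}+o_p(n^{-1/2})$, and its profile ratio converges to $\chi^2_m$.*

Wilks' theorem could also be recovered by using one term per failure, as in Mykland's (1995) dual likelihood. That would give up the model-robust variance that score residuals provide in large risk sets (Lin and Wei 1989), whereas (2.6) keeps it. Indeed, suppose that at some $\beta$ the score is $O_p(\sqrt n)$, the largest residual is $o_p(\sqrt n)$, $n^{-1}\sum_iW_{ni}(\beta)^{\otimes2}$ has a positive definite limit, and $D_n(\beta)=o_p(n)$. The expansion in Lemma A.4 then gives $l_e^*(\beta)-l_e(\beta)=o_p(1)$, whether or not (2.1) holds.

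## 3 Examples and Applications

### 3.1 Matched pairs and sharpness

**Theorem 3.1.** *Every pair $(I,D)$ with $I$ positive definite and $0\preceq D\preceq I/2$ arises from a stratified Cox model with bounded covariates that satisfies (C1)–(C3). Thus every $(c_1,\dots,c_p)\in[1,2]^p$ occurs in Theorem 2.1. There is also such a model, with $p=3$ and $\beta_0=(1,1,0)^\tau$, in which the penalized estimator of $\beta_1-\beta_2$ has exactly $9/8$ times the oracle asymptotic variance.*

The last model pools a matched-pair study with a cohort study. The empirical likelihood credits the pairs with twice their true precision. As a result, it gives equal weights to two estimates whose variances are in the ratio $2:1$.

### 3.2 Gaussian covariates with a strong signal

In a matched study one could avoid the problem by summing the residuals within sets. The next example has no sets. It is the simulation model of Wang, Wu and Zhao (2019), with a signal that grows with $n$.

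Let $x_1,\dots,x_n$ be independent $N(0,\Sigma)$ vectors, with $\Sigma$ nonsingular and $p\ge2$, and let the hazard be $\exp(x_i^\tau\beta_0)$. The censoring times are independent of everything else and have a fixed law on $(0,\infty)$. Put $\sigma_n^2=\beta_0^\tau\Sigma\beta_0$ and $\zeta=\sum_{j\ge1}j^{-2}$. Let $g$ be a standard normal variable and $\phi$ its density.

**Theorem 3.2.** *Suppose that $\sigma_n\to\infty$ and $n/\sigma_n\to\nu\in(0,\infty]$. If $\nu=\infty$, then $-2l_e(\beta_0)\xrightarrow{d}\chi^2_p$. If $\nu<\infty$, then*

$$
-2l_e(\beta_0)\xrightarrow{d}c_0\chi^2_1+c_1\chi^2_{p-1}
$$

*with independent terms, where, for $\mu=\nu\phi(g)$,*

$$
1-\frac1{c_1}=\frac{E\big[\frac{\mu}{(\mu+1)(\mu+3)}\big]}{E\big[\frac{\mu}{\mu+1}\big]},\qquad
1-\frac1{c_0}=\frac{E\big[\frac{\mu}{(\mu+1)(\mu+3)}\big(1-\frac{2}{\zeta(\mu+2)}\big)\big]}{E\big[\frac{\mu}{\mu+1}\big]}.\tag{3.1}
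$$

*In particular $1<c_0<c_1<3/2$, and $c_1\to3/2$ as $\nu\to0$. In both cases $-2l_e^*(\beta_0)\xrightarrow{d}\chi^2_p$.*

Here $\mu$ is the expected number of subjects per unit of log relative risk near the subject who fails. The proof shows that the weights $\pi_{ik}$ at that failure have, in the limit, the Poisson–Dirichlet law with parameter $\mu$. In the noise directions the deficit is that of $\mu+3$ subjects at equal risk, however many are nominally in the risk set.

The design of Wang, Wu and Zhao with $n=100$ and correlation 0.9 has $\sigma_n\approx6.29$. Setting $\nu=15.9$ in (3.1) gives $c_1\approx1.16$. This evaluates a limit formula and is not a finite-sample bound.

## 4 Discussions

The dependence created by the Breslow plug-in always makes the bias-corrected empirical likelihood liberal or leaves it unchanged, to first order and under our conditions. Its effect on tests can be substantial, while its effect on estimation is small. The results also apply to the subject-level sandwich variance of Lin and Wei (1989). By (A.2) below, its standard errors are asymptotically too small by a factor between $1$ and $\sqrt2$ under (C1) and (C2).

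The dimension is fixed throughout, and Theorems 2.2 and 2.3 concern local maximizers. The bound (2.5) uses (C3), which can fail when the design adapts to earlier outcomes; (2.3) and Theorem 2.3 do not need it. Recurrent events would require a further condition to keep any one subject from dominating. We have not treated the Gaussian model with $\sigma_n/n\to\infty$.

## A Appendix: Proofs of Theorems

### A.1 Proof of Proposition 2.1

Fix $k$, $\beta$ and a vector $v$. Put $y_i=v^\tau z_{ik}(\beta)$ and $t_i=\pi_{ik}(\beta)y_i$. Since $\sum_it_i=0$, the positive and negative parts of the $t_i$ each sum to $\frac12\sum_i|t_i|$. Therefore

$$
\sum_it_i^2\le\tfrac12\Big(\sum_i|t_i|\Big)^2\le\tfrac12\sum_i\pi_{ik}(\beta)y_i^2,
$$

where the second step is the Cauchy–Schwarz inequality. This proves $d_k\preceq\omega_k/2$.

By (2.1), $U$ and each $W_{ni}$ are sums of martingale differences. Their conditional covariances are $\omega_k$ and $\pi_{ik}(1-\pi_{ik})z_{ik}^{\otimes2}$, respectively. Summing and taking expectations gives the identity. $\square$

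### A.2 Proof of Theorem 2.1

In Sections A.2–A.4 we divide the covariates by $\sqrt n$ and use the local parameter $u=\sqrt n(\beta-\beta_0)$. Conditions (C1) and (C2), assumed in all four lemmas, become

$$
I_n\xrightarrow{P}I,\qquad L_n(R):=\sum_{k,i}\pi_{ik}\|z_{ik}\|^3e^{R\|z_{ik}\|}\xrightarrow{P}0.
$$

The first lemma shows that no subject accumulates a fixed fraction of the information. It is the only place where we use that each subject fails at most once, together with its application in Lemma A.3.

**Lemma A.1.** *Let $h_{ik}\ge0$ be $\mathcal F_{k-1}$-measurable. Suppose that $\sum_{k,i}\pi_{ik}h_{ik}=O_p(1)$ and that $\sum_{k,i}\pi_{ik}h_{ik}\mathbb I(h_{ik}>\epsilon)=o_p(1)$ for every $\epsilon>0$. Then $\max_i\sum_k\pi_{ik}h_{ik}=o_p(1)$.*

*Proof.* Fix $M$ and $\epsilon$, and set

$$
h'_{ik}=h_{ik}\,\mathbb I\Big(h_{ik}\le\epsilon,\ \sum_{l\le k}\sum_j\pi_{jl}h_{jl}\le M\Big),\qquad\Gamma_i'=\sum_k\pi_{ik}h'_{ik}.
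$$

The $h'_{ik}$ are $\mathcal F_{k-1}$-measurable, and $\sum_i\Gamma'_i\le M$. Because $\sum_l\Delta_{il}\le1$,

$$
E\Big(\sum_{l\ge k}\pi_{il}h'_{il}\,\Big|\,\mathcal F_{k-1}\Big)=E\Big(\sum_{l\ge k}\Delta_{il}h'_{il}\,\Big|\,\mathcal F_{k-1}\Big)\le\epsilon.
$$

Expanding the square gives $E\Gamma_i'^2\le2\epsilon E\Gamma'_i$, so $E\max_i\Gamma_i'^2\le2\epsilon M$. On the event $\sum_{k,i}\pi_{ik}h_{ik}\le M$, the omitted terms sum to $o_p(1)$. Let $n\to\infty$, then $\epsilon\to0$, then $M\to\infty$. $\square$

**Lemma A.2.** *One has $U\xrightarrow{d}N(0,I)$, $\max_i\|W_{ni}\|=o_p(1)$ and $\sum_iW_{ni}^{\otimes2}=B_n+o_p(1)$.*

*Proof.* Put $\Gamma_i=\sum_k\pi_{ik}\|z_{ik}\|^2$. Lemma A.1 applies to $h_{ik}=\|z_{ik}\|^2$. Hence there are constants $M$ and $\epsilon_n\to0$ such that, with probability tending to one,

$$
\sum_i\Gamma_i\le M,\qquad\max_i\Gamma_i\le\epsilon_n,\qquad L_n(0)\le\epsilon_n.\tag{A.1}
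$$

Each quantity is the final value of an increasing predictable sequence. Set all $z_{ik}$ to zero from the first $k$ at which a bound would be exceeded. This changes nothing with probability tending to one, so we may assume that (A.1) holds surely.

The first assertion now follows from the martingale central limit theorem with constant limiting variance (Hall and Heyde 1980, Corollary 3.1). The last bound in (A.1) is the conditional Lyapunov condition.

Fix a unit vector $v$. Put $y_{ik}=v^\tau z_{ik}$ and $w_{ik}=\sum_{l\le k}y_{il}(\Delta_{il}-\pi_{il})$. Rosenthal's inequality for martingales gives

$$
\sum_iE|v^\tau W_{ni}|^3\le C\,E\Big\{\sum_i\Gamma_i^{3/2}+L_n(0)\Big\}\le C(M\epsilon_n^{1/2}+\epsilon_n)\to0,
$$

which proves the second assertion.

For the third, the identity $(\Delta-\pi)^2-\pi(1-\pi)=(1-2\pi)(\Delta-\pi)$ for $\Delta\in\{0,1\}$ yields

$$
\sum_i(v^\tau W_{ni})^2-v^\tau B_nv=\sum_k\alpha_k+2\sum_k\alpha'_k,
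$$

where

$$
\alpha_k=\sum_i(1-2\pi_{ik})y_{ik}^2(\Delta_{ik}-\pi_{ik}),\qquad\alpha'_k=\sum_iw_{i,k-1}y_{ik}(\Delta_{ik}-\pi_{ik}).
$$

Each has the form $f_{J_k}-E(f_{J_k}\mid\mathcal F_{k-1})$ with predictable $f$. Burkholder's inequality gives

$$
E\Big|\sum_k\alpha_k\Big|^{3/2}\le C\sum_kE|\alpha_k|^{3/2}\le C'\epsilon_n.
$$

Doob's inequality gives

$$
E\Big(\sum_k\alpha'_k\Big)^2\le E\sum_{k,i}\pi_{ik}w_{i,k-1}^2y_{ik}^2\le\epsilon_n\sum_iE\max_kw_{ik}^2\le4M\epsilon_n.
$$

Polarization in $v$ completes the proof. $\square$

**Lemma A.3.** *Fix $R$, and let a dot denote differentiation in $u$. Uniformly over $\|u\|\le R$, the derivatives of $I_n(u)$ and $D_n(u)$ are $o_p(1)$. Moreover $\|\dot W_{ni}(u)\|\le H_i$, where the $H_i$ do not depend on $u$ and satisfy $\sum_iH_i=O_p(1)$ and $\max_iH_i=o_p(1)$.*

*Proof.* Jensen's inequality gives $\sum_j\pi_{jk}e^{u^\tau z_{jk}}\ge1$. Therefore

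$$
\pi_{ik}(u)\le\tilde\pi_{ik}:=\pi_{ik}e^{R\|z_{ik}\|}.
$$

Also $z_{ik}(u)=z_{ik}-\sum_j\pi_{jk}(u)z_{jk}$, so

$$
\sum_{k,i}\pi_{ik}(u)\|z_{ik}(u)\|^3\le8L_n(R).
$$

We have $\dot\pi_{ik}=\pi_{ik}z_{ik}^\tau$ and $\dot z_{ik}=-\omega_k$, with all terms evaluated at $u$. By Hölder's inequality, the derivatives of $\omega_k$ and $d_k$ in any unit direction have norm at most $4\sum_i\pi_{ik}(u)\|z_{ik}(u)\|^3$. This proves the first assertion.

Put $b_k=\sum_j\tilde\pi_{jk}\|z_{jk}\|^2$. Then

$$
\sum_kb_k\le e^R\operatorname{tr}I_n+L_n(R)=O_p(1).
$$

For $\epsilon\le1$ we have $b_k\le e^R\epsilon^2+L_n(R)/\epsilon$, so $\max_kb_k=o_p(1)$. Now

$$
\dot W_{ni}(u)=-\sum_k\big[\omega_k(u)\{\Delta_{ik}-\pi_{ik}(u)\}+\pi_{ik}(u)z_{ik}(u)^{\otimes2}\big],
$$

with $\|\omega_k(u)\|\le b_k$ and $\|z_{ik}(u)\|^2\le2\|z_{ik}\|^2+2b_k$. We may therefore take

$$
H_i=\sum_kb_k\Delta_{ik}+\sum_k\tilde\pi_{ik}(3b_k+2\|z_{ik}\|^2).
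$$

The first sum is at most $\max_kb_k$, and its total over $i$ is $\sum_kb_k$. In the second sum, the terms with $\|z_{ik}\|>1$ have total at most $(3\max_kb_k+2)L_n(R)=o_p(1)$ over all $i$ and $k$. The other terms have $\tilde\pi_{ik}\le e^R\pi_{ik}$. Their total is $O_p(1)$, and Lemma A.1 applies to them with $h_{ik}=b_k$ and with $h_{ik}=\|z_{ik}\|^2$. $\square$

It follows that $\sum_i\|W_{ni}(u)-W_{ni}\|^2\le R^2\sum_iH_i^2=o_p(1)$. Since $\dot U(u)=-I_n(u)$, we obtain, uniformly over $\|u\|\le R$,

$$
\max_i\|W_{ni}(u)\|=o_p(1),\qquad\sum_iW_{ni}(u)^{\otimes2}=B_n+o_p(1),\qquad U(u)=U-Iu+o_p(1).\tag{A.2}
$$

**Lemma A.4.** *Let $(\ell,K_n)$ be either $(l_e,B_n)$ or $(l_e^*,I_n)$. With probability tending to one, $\ell$ is finite and smooth on $\|u\|\le R$. Uniformly on that ball,*

$$
-2\ell(u)=(U-Iu)^\tau K_n^{-1}(U-Iu)+o_p(1),\qquad\nabla\ell(u)=IK_n^{-1}(U-Iu)+o_p(1).
$$

*Proof.* By (A.2), Lemma A.3 and Taylor's theorem, the function of $\lambda$ maximized in the definition of $\ell$ equals

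$$
\lambda^\tau(U-Iu)-\tfrac12\lambda^\tau K_n\lambda+o_p(1),
$$

uniformly for bounded $\lambda$ and $u$. Proposition 2.1 gives $K_n\succeq I_n/2$. With probability tending to one the function is strictly concave, so its global maximizer is

$$
\lambda(u)=K_n^{-1}(U-Iu)+o_p(1).
$$

This gives the first expansion. The implicit function theorem shows that $\lambda(u)$ is smooth. Differentiation at the maximizer gives

$$
\nabla\ell(u)=-\sum_i\frac{\dot W_{ni}(u)^\tau\lambda(u)}{1+\lambda(u)^\tau W_{ni}(u)}+o_p(1),
$$

where the remainder is the term from $\dot D_n$ when $\ell=l_e^*$. The denominators tend to one uniformly, $\sum_iH_i=O_p(1)$, and $\sum_i\dot W_{ni}(u)=-I_n(u)$. The second expansion follows. $\square$

*Proof of Theorem 2.1.* Lemma A.4 gives $-2l_e(\beta_0)=U^\tau B_n^{-1}U+o_p(1)$. Proposition 2.1 gives $I_n^{-1}\preceq B_n^{-1}\preceq2I_n^{-1}$, which proves (2.3). The limit laws follow from Lemma A.2. Under (C3) the limit has mean $\sum_jc_j$. This equals $p$ only if every $c_j=1$, that is, only if $D=0$. $\square$

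### A.3 Proof of Theorem 2.2

On any bounded set of $u$, condition (2.4) makes the penalty eventually constant in $u_S$. For $j\notin S$, its slope in $|u_j|$ is at least $\sqrt n\gamma_n/a\to\infty$. By Lemma A.4, $\nabla l_e$ is uniformly $O_p(1)$ there. Thus, with probability tending to one, moving any nonzero $u_j$ with $j\notin S$ toward zero increases $l_p$. This proves sparsity.

On the subspace $u_{S^c}=0$, the function $l_p$ equals a constant plus a strictly concave quadratic plus $o_p(1)$. The maximizer $u^\circ$ of the quadratic is given by

$$
u_S^\circ=G^{-1}(IB^{-1}U)_S=O_p(1).
$$

A maximizer of $l_p$ over the ball of radius $\|u^\circ\|+1$ lies in this subspace and equals $u^\circ+o_p(1)$. It is therefore interior, which proves existence. For any $O_p(1)$ sequence of local maximizers, sparsity and the gradient expansion give $\hat u=u^\circ+o_p(1)$. Lemma A.2 now gives asymptotic normality with the stated $V$.

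Let $X$ consist of the columns of $I^{1/2}$ indexed by $S$, and put

$$
A=I^{1/2}B^{-1}I^{1/2},\qquad V_0=(X^\tau X)^{-1}=I_{SS}^{-1}.
$$

Then $G=X^\tau AX$ and $V=G^{-1}X^\tau A^2XG^{-1}$. The eigenvalues of $A$ lie in $[1,2]$, so $A^2\preceq3A-2\,\mathrm{Id}$. Consequently

$$
V\preceq3G^{-1}-2G^{-1}V_0^{-1}G^{-1}=\tfrac98V_0-2\big(G^{-1}-\tfrac34V_0\big)V_0^{-1}\big(G^{-1}-\tfrac34V_0\big)\preceq\tfrac98V_0.
$$

Let $P=XV_0X^\tau$ be the projection on the column space of $X$. Then

$$
V-V_0=G^{-1}X^\tau A(\mathrm{Id}-P)AXG^{-1}\succeq0.
$$

Equality holds exactly when $A$ preserves that column space. Equivalently, $B^{-1}I$ preserves the subspace $\{u:u_{S^c}=0\}$. This holds if and only if its inverse $\mathrm{Id}-I^{-1}D$ does, which is the stated condition.

The arguments for existence and sparsity apply unchanged under the constraint $Lu_S=0$. Comparing the two maxima of the quadratic gives

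$$
2\{l_p(\hat\beta)-l_p(\tilde\beta)\}=(Lu_S^\circ)^\tau(LG^{-1}L^\tau)^{-1}Lu^\circ_S+o_p(1).\tag{A.3}
$$

The weights in the limit are the eigenvalues of $(LG^{-1}L^\tau)^{-1}LVL^\tau$. Since $A\preceq A^2\preceq2A$, we have $G^{-1}\preceq V\preceq2G^{-1}$, so they lie in $[1,2]$. $\square$

### A.4 Proof of Theorem 2.3

For $l_e^*$, Lemma A.4 holds with $K_n=I_n\xrightarrow{P}I$, without (C3). Hence $-2l_e^*(\beta_0)=Q_n+o_p(1)$. The preceding proof applies with $B$ replaced by $I$. It gives $G=I_{SS}$, $V=G^{-1}$ and $\hat u_S=I_{SS}^{-1}U_S+o_p(1)$. By (A.2) and concavity of the log partial likelihood, the oracle estimator has the same expansion. Finally, (A.3) converges to $\chi^2_m$. $\square$

### A.5 Proof of Theorem 3.1

We return to the original scale and use two kinds of group. Each has an even number $N$ of subjects, half with covariate $v$ and half with $-v$, where $v^\tau\beta_0=0$.

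In a *paired group*, each stratum consists of one subject of each kind and is followed until its first failure. The group contributes exactly $(N/2)v^{\otimes2}$ to $I_n$ and $(N/4)v^{\otimes2}$ to $D_n$.

A *cohort* is a single uncensored stratum. When $j$ subjects remain, they form a simple random sample, so their mean sign $\bar s_j$ satisfies $E\bar s_j^2\le1/j$. The next failure has $\omega=(1-\bar s_j^2)v^{\otimes2}$ and $d=\omega/j$. The cohort therefore contributes $\{N+O_p(\log N)\}v^{\otimes2}$ to $I_n$ and $O(\log N)$ to $D_n$.

For the first assertion, take $\beta_0=0$ and write

$$
2D=\sum_{j=1}^pa_j^{\otimes2},\qquad I-2D=\sum_{j=1}^pb_j^{\otimes2}.
$$

Use $p$ paired groups with $v=2\sqrt p\,a_j$ and $p$ cohorts with $v=\sqrt{2p}\,b_j$, each of size $n/(2p)+O(1)$. This gives the limits $I$ and $D$. Condition (C2) holds because the covariates are bounded.

For the last assertion, divide the subjects into three groups of size $n/3+O(1)$:

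- a paired group with $v_1=(1,-1,1)^\tau$;
- a cohort with $v_2=(1,-1,-1)^\tau$;
- pairs with covariates $\pm v_3$, where $v_3=(1,1,0)^\tau$, each followed until its first failure.

The third group has unequal risks, but its contributions are deterministic positive multiples of $v_3^{\otimes2}$. In the coordinates $\theta_j=v_j^\tau\beta$,

$$
I=\operatorname{diag}(\tfrac16,\tfrac13,\iota),\qquad B=\operatorname{diag}(\tfrac1{12},\tfrac13,\iota'),\qquad\iota,\iota'>0.
$$

The restriction $\beta_3=0$ reads $\theta_1=\theta_2=\beta_1-\beta_2$. The first two diagonal entries of $IB^{-1}I$ both equal $1/3$. To first order, the penalized estimator is therefore the simple average of two independent estimates with asymptotic variances $6$ and $3$. Its asymptotic variance is $9/4$, while that of the oracle is $(\frac16+\frac13)^{-1}=2$. $\square$

### A.6 Proof of Theorem 3.2

Transform the covariates linearly to $(\eta_i,\xi_i)$, where $\eta_i=x_i^\tau\beta_0=\sigma_ng_i$ and $(g_i,\xi_i)$ is standard normal in $\mathbb R^p$. This leaves $l_e(\beta_0)$ and $l_e^*(\beta_0)$ unchanged. The survival times are $T_i=\mathcal E_ie^{-\eta_i}$, with independent standard exponential variables $\mathcal E_i$. We verify (C1)–(C3).

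*Step 1: moment bounds.* Let $t_k$ be the $k$th observed failure time, and put $a_{ik}=(\eta_i+\log t_k,\xi_i)$. This vector is $\mathcal F_{k-1}$-measurable, and

$$
z_{ik}=a_{ik}-\sum_j\pi_{jk}a_{jk},\qquad a_{J_k,k}=(\log\mathcal E_{J_k},\xi_{J_k}).
$$

For the increasing convex function $f(t)=t^3e^{t/4}$, Jensen's inequality and (2.1) give

$$
E\sum_{k,i}\pi_{ik}f(\|z_{ik}\|)\le E\sum_{k,i}\pi_{ik}f(2\|a_{ik}\|)\le nEf\{2\|(\log\mathcal E_1,\xi_1)\|\}=O(n).
$$

This proves (C2).

Let $F_j$ be the pair $(\omega_k,d_k)$ at the failure of subject $j$, with $F_j=0$ if that subject is censored. Then $(I_n,D_n)=\sum_jF_j$. The $F_j$ are exchangeable, and the last display shows that $E\|F_1\|^{3/2}$ is bounded.

*Step 2: the risk set at a typical failure.* Condition on $g_1$, $\mathcal E_1$, $\xi_1$ and the censoring time of subject 1. If $g_1<0$, then $T_1\to\infty$ and eventually $F_1=0$. If $g_1>0$, then $T_1\to0$ and eventually the failure is observed. Assume the latter, and put $r_i=T_1e^{\eta_i}$, so that $r_1=\mathcal E_1$.

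Each other subject is at risk at time $T_1$ with $r_i\in dr$ with probability

$$
\bar G(T_1)\,\sigma_n^{-1}\phi\Big(\frac{\log r-\log T_1}{\sigma_n}\Big)\,r^{-1}e^{-r}\,dr,\tag{A.4}
$$

where $\bar G(t)$ is the probability of being uncensored at $t$. The marks $\xi_i$ are independent of this event. The pair $F_1$ is a continuous function of finitely many sums over the risk set,

$$
\sum_ir_i^{\,b}\,h(\log r_i,\xi_i),\qquad b\in\{1,2\},\tag{A.5}
$$

where $h$ is a monomial of degree at most two.

Suppose first that $\nu<\infty$. Multiplied by $n-1$, the density (A.4) converges to $\mu r^{-1}e^{-r}$ with $\mu=\nu\phi(g_1)$, and it is bounded by a constant times $r^{-1}e^{-r}$. On a window $1/M\le r\le M$, the points therefore converge to a Poisson process $\Pi$ with intensity $\mu r^{-1}e^{-r}dr$. The expected absolute contribution to (A.5) from outside the window tends to zero as $M\to\infty$, uniformly in $n$. Hence $F_1$ converges in distribution to the same functional of $\Pi\cup\{\mathcal E_1\}$, with independent normal marks.

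Now condition on two subjects with $g_1\ne g_2$. Since $|\log T_1-\log T_2|\to\infty$, their windows eventually involve disjoint ranges of $\eta$, and the two Poisson limits are independent. If either subject is at risk when the other fails, its value of $r$ tends to zero, and so does its contribution to (A.5). Thus $(F_1,F_2)$ converges to two independent copies of a limit $F$. Chebyshev's inequality for bounded continuous truncations, together with the uniform integrability from Step 1, gives

$$
n^{-1}\sum_jF_j\xrightarrow{P}EF.
$$

Suppose next that $\nu=\infty$, and put $\mu_n=n\phi(g_1)/\sigma_n\to\infty$. Divided by $\mu_n$, the sum (A.5) has variance $O(1/\mu_n)$, and its mean tends to $\int r^{b-1}e^{-r}Eh(\log r,\xi)\,dr$. Since $\operatorname{Var}\log\mathcal E_1=\zeta$, it follows that

$$
F_1-\mathbb I(g_1>0)\big(\operatorname{diag}(\zeta,1,\dots,1),\,0\big)\to0
$$

in probability, and hence in $L^1$. Conditions (C1) and (C3) then hold with $D=0$.

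*Step 3: evaluation for $\nu<\infty$.* The points of $\Pi$ are the jumps of a gamma process. Their total has the gamma law with shape $\mu$. It is independent of the normalized jumps, which have the Poisson–Dirichlet law (Kingman 1975). For a scale-invariant functional $\Psi$, this independence and the Mecke formula for Poisson processes give

$$
\mu E\Psi(\Pi)=E\Big[\Psi(\Pi)\sum_{r\in\Pi}r\Big]=\mu E\Psi(\Pi\cup\{\mathcal E_1\}).
$$

We may therefore omit the extra point.

Write $\pi_i$ for the normalized jumps and $a_i=(\log r_i,\xi_i)$. Let $b_1,\dots,b_m$ be positive integers with sum $b$, and let $h$ depend only on differences of its arguments. The same two facts give

$$
E\sum_{i_1,\dots,i_m\ \mathrm{distinct}}\pi_{i_1}^{b_1}\cdots\pi_{i_m}^{b_m}\,h(a_{i_1},\dots,a_{i_m})=\frac{\mu^m\prod_j(b_j-1)!}{\mu(\mu+1)\cdots(\mu+b-1)}\,Eh(Y_1,\dots,Y_m).\tag{A.6}
$$

Here the $Y_j$ are independent. The first coordinate of $Y_j$ is the logarithm of a gamma variable with shape $b_j$, and the other coordinates are independent standard normal variables. For shapes 1 and 2 the log-gamma variances are $\zeta$ and $\zeta-1$, and the means differ by 1.

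Apply (A.6) to

$$
\omega=\tfrac12\sum_{i\ne j}\pi_i\pi_j(a_i-a_j)^{\otimes2},\qquad d=\sum_i\sum_{j,l\ne i}\pi_i^2\pi_j\pi_l(a_i-a_j)(a_i-a_l)^\tau,
$$

separating the cases $j=l$ and $j\ne l$ in $d$. Conditionally on $g_1>0$ and its value,

$$
E\omega=\frac{\mu}{\mu+1}\operatorname{diag}(\zeta,1,\dots,1),
$$

$$
Ed=\frac{2\mu\operatorname{diag}(\zeta-1,1,\dots,1)+\mu^2\operatorname{diag}(\zeta,1,\dots,1)}{(\mu+1)(\mu+2)(\mu+3)}
=\frac{\mu}{(\mu+1)(\mu+3)}\operatorname{diag}\Big(\zeta-\frac2{\mu+2},1,\dots,1\Big).
$$

Integrating over $g_1>0$ gives $I$ and $D$, and $I$ is positive definite. By the symmetry of $\phi$, the eigenvalues of $B^{-1}I$ are $c_0$ and $c_1$ in (3.1), with multiplicities 1 and $p-1$. Theorems 2.1 and 2.3 give the limit laws.

Finally, $0<2/\{\zeta(\mu+2)\}<1$ and $1/(\mu+3)<1/3$, so $1<c_0<c_1<3/2$. As $\nu\to0$, $\mu$ tends to zero uniformly, so $c_1\to3/2$. $\square$
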